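# Exact inference for reaction networks with macroscopic counts in polylogarithmic time via likelihood extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing exact methods for the likelihood of a general, discretely observed reaction network take time that grows as a power of the system size $V$. We show that this dependence can be reduced exponentially. Fix a classically scaled network that satisfies a growth condition. Suppose that all species are observed, that their counts are within a constant factor of $V$, and that the rate constants and observation gaps lie in a fixed compact range of positive values. Then every transition probability, however small, can be computed to relative error $\epsilon$ in time polynomial in $\log V$ and $\log(1/\epsilon)$. For a positive, analytic and efficiently computable prior, the evidence and exact posterior draws can be obtained in time that is also polynomial in the number of observations. The main tool is a formula that extrapolates log-probabilities from logarithmically many reaction firings to order $V$ firings. The degrees of our polynomial bounds depend on the network and the range, and are large. Without the lower bound on the counts, the likelihood is PSPACE-hard to approximate for a fixed network.

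## 1 Introduction

Reaction networks are continuous-time Markov chains (CTMCs) that track the numbers of individuals of a few species. They are standard models in epidemiology, ecology and biochemistry. As a running example, take the stochastic Susceptible-Infectious-Recovered (SSIR) model with arrivals. In a community of size $V$, infections occur at rate $\theta_1SI/V$, recoveries at rate $\theta_2I$, and arrivals at rate $\theta_3V$. Given the counts at a few times, one wants the posterior distribution of $\theta$.

The obstacle is the likelihood, whose factors are transition probabilities of a chain on an infinite space. Georgoulas et al. (2017) approximate them from below on finite truncations and remove the bias by randomization. Biron-Lattes, Bouchard-Côté and Campbell (2021) accelerate this with monotone approximations of the matrix exponential. Their skeletoid needs a number of matrix products that is only logarithmic in the largest rate. The size of the matrices, however, grows as a power of $V$.

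An observation has only $O(\log V)$ digits, so these methods take time exponential in the length of their input. For large populations one therefore turns to Gaussian approximations, whose error cannot be reduced at will. Relative accuracy is what matters here. When $\theta$ is far from the truth, or the model is misspecified, the likelihood can be as small as $e^{-CV}$, and an additive error of $V^{-100}$ says nothing about it.

We prove that the likelihood is computable to any relative accuracy in time polynomial in the length of the input. The result holds for a fixed network satisfying a growth condition, observed counts of order $V$, and parameters and gaps in a fixed compact range. It requires no agreement between the data and the model, and no uniqueness or non-degeneracy of the most likely path. Under the same conditions and for regular priors, we compute the evidence and sample the posterior exactly, without running a Markov chain. These are complexity results, and we do not claim that the general algorithm is practical.

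The method starts from a truncation that is far too small to contain the observed transition. We compute the probabilities of at most $O(\log(V/\epsilon))$ firings, divide them by their Poisson approximations, and take logarithms. We show that polynomial extrapolation of these numbers remains accurate up to a constant multiple of $V$ firings. A bounded number of such steps covers an observation interval, and the sum over the intermediate counts is then evaluated without enumerating them.

Section 2 fixes notation. Section 3 states the results and describes the construction. Section 4 discusses earlier work, Section 5 treats four standard models, and Section 6 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Reaction networks and system size

A network has $n_s$ species and $n_r$ reactions. Reaction $r$ has a reactant vector $a_r\in\mathbb Z_+^{n_s}$ and an update vector $U_r\in\mathbb Z^{n_s}$, with $a_r+U_r\ge0$. The vectors $U_r$ are the rows of a matrix $U$. For an integer $V\ge1$, reaction $r$ fires in state $x\in\mathbb Z_+^{n_s}$ at rate

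$$
f^r_\theta(x)=V\theta_r\,\alpha_r(x/V,1/V),\qquad 
\alpha_r(u,\zeta):=g_r(u)\prod_{i=1}^{n_s}\prod_{l=0}^{a_{ri}-1}(u_i-l\zeta). \tag{1}
$$

Here $g_r$ is a ratio of two polynomials with rational coefficients, both positive on $[0,\infty)^{n_s}$. Constant $g_r$ gives mass-action kinetics in the classical scaling (Kurtz, 1972). Other choices give, for example, Michaelis–Menten rates.

We write $f_\theta:=\sum_rf_\theta^r$, and $|\cdot|$ for the $\ell_1$ norm. The vector $R(t)$ counts the firings of each reaction up to time $t$, so the state is $X(t)=X(0)+U^TR(t)$. The transition function is $M(t;\theta)_{x,y}:=\mathbb P_x(X(t)=y)$.

**Assumption 1.** For every $K\ge2$ there are $w\in(0,\infty)^{n_s}$ and $C>0$ such that, for all $V$, $x$ and $\theta\in[1/K,K]^{n_r}$,

$$
\sum_r f^r_\theta(x)\,\big(e^{w\cdot U_r}-1\big)\le C\,(V+w\cdot x).
$$

This condition excludes explosion. Under mass action it holds, for example, if every reaction that increases some fixed positive combination of the counts has at most one reactant molecule.

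For a fixed integer $K\ge2$, put $\Theta:=[1/K,K]^{n_r}$. We call a state *$K$-macroscopic* if all its coordinates lie in $[V/K,KV]$.

### 2.2 Likelihoods and monotone approximations

For observations $x_0,\dots,x_{n_d}$ at times $t_0<\dots<t_{n_d}$, the likelihood is

$$
L(\theta):=\prod_{i=1}^{n_d}M(t_i-t_{i-1};\theta)_{x_{i-1},x_i}.
$$

With prior density $\pi$, the *evidence* is $\int_\Theta\pi L$. A pseudo-marginal sampler (Andrieu and Roberts, 2009) targets the exact posterior using only a non-negative unbiased estimator of $L(\theta)$. If $L_n\uparrow L(\theta)$ with $L_0\ge0$, and $N$ has a positive mass function $p$ on $\mathbb Z_+$, one such estimator is

$$
\tilde L:=L_0+\frac{L_{N+1}-L_N}{p(N)}. \tag{2}
$$

This is the offset single term estimator of Biron-Lattes et al. (2021), which builds on Rhee and Glynn (2015).

### 2.3 Semialgebraic functions

A function is *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with integer coefficients. We represent it by such a formula, with polynomials written densely. Running times count bit operations.

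We use the following result of Collins (1975); see also Basu et al. (2006, Ch. 11). For a fixed number of variables, one can compute in polynomial time a cylindrical algebraic decomposition on whose cells given polynomials have constant sign, together with a defining formula for each cell. One can also eliminate quantifiers in polynomial time. A bounded number of sums, products, compositions and suprema of semialgebraic functions can therefore be formed in polynomial time. A sum of *many* such functions can have exponential degree, so we always store it as a list of terms.

## 3 Inference in large populations

In both theorems the network and $K$ are fixed. The algorithms and the polynomials depend on them.

**Theorem 1.** *Suppose Assumption 1 holds. There is a deterministic algorithm whose input is $V$, two $K$-macroscopic states $x,y$, rational $t\in[1/K,K]$ and $\theta\in\Theta$, and $\epsilon\in(0,1/2)$. It decides whether $M(t;\theta)_{x,y}=0$, and otherwise returns $\log M(t;\theta)_{x,y}$ to within $\epsilon$. Its running time is polynomial in $\log V$, $\log(1/\epsilon)$ and the bit lengths of $t$ and $\theta$.*

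Call a prior density on $\Theta$ *regular* if $\log\pi$ is real analytic on a neighbourhood of $\Theta$ and can be evaluated to $b$ bits at rational points in polynomial time. Gamma and log-normal priors with rational hyperparameters, restricted to $\Theta$, are regular.

**Theorem 2.** *Suppose Assumption 1 holds, and fix a regular prior. Consider data with $K$-macroscopic states, rational gaps $t_i-t_{i-1}\in[1/K,K]$, and $L\not\equiv0$.*

*(a) For any box $B\subseteq\Theta$ with rational corners and non-empty interior, $\log\int_B\pi L$ can be computed deterministically to within $\epsilon$. The time is polynomial in $n_d$, $\log V$, $\log(1/\epsilon)$ and the bit lengths of the gaps and corners.*

*(b) Identify $\Theta$ affinely with the unit cube. The first $b$ binary digits of each coordinate of an exact posterior draw can be generated from fair coins. The expected time is polynomial in $n_d$, $\log V$, $b$ and the bit lengths of the gaps.*

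Since $M(t;\theta)=M(1;t\theta)$, we may replace $K$ by $K^2$ and take $t=1$. We do so in Sections 3.2 and 3.3, and abbreviate $M(1;\theta)_{x,y}$ to $M(\theta)$.

### 3.1 Extrapolating from a small truncation

Freezing the rates over a step of length $\delta$ would make the firing counts independent Poisson variables. Define the exact correction $Z_k(x)$ to this approximation by

$$
\mathbb P_x(R(\delta)=k)=Z_k(x)\prod_r e^{-\delta f^r_\theta(x)}\frac{(\delta f^r_\theta(x))^{k_r}}{k_r!}. \tag{3}
$$

The values with at most $m$ firings come from one small matrix exponential. Index a matrix $A$ by $\{j\in\mathbb Z_+^{n_r}:|j|\le m\}$, and let its only non-zero entries be

$$
A_{j,j+e_r}:=\frac{f^r_\theta(x+U^Tj)}{f^r_\theta(x)},\qquad 
A_{j,j}:=\delta f_\theta(x)-\delta f_\theta(x+U^Tj). \tag{4}
$$

This is the truncated rate matrix of $R$, shifted and rescaled. In multi-index notation, $Z_j(x)=j!\,(e^A)_{0,j}$. Now form the forward differences of $\log Z$ at the origin, and the corresponding Newton polynomial:

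$$
d_j(x):=\sum_{i\le j}(-1)^{|j-i|}\binom ji\log Z_i(x),\qquad 
E_m(x,k):=\sum_{|j|\le m}\binom kj d_j(x).
$$

**Proposition 3.** *There is $\eta>0$, depending only on the network and $K$, with the following property. Let $0<\delta\le\eta$ and $1\le m\le\eta V$. For $\theta\in\Theta$, $K$-macroscopic $x$, and $k\in\mathbb Z_+^{n_r}$ with $|k|\le\eta V$,*

$$
|\log Z_k(x)-E_m(x,k)|\le V2^{-m}. \tag{5}
$$

*Moreover, $E_m$ extends holomorphically, with $|E_m|\le V$, to complex arguments such that $|k|<\eta V$ and $(x/V,\theta)$ is within $\eta$ of $[1/K,K]^{n_s+n_r}$. At real rational arguments in this set, it can be evaluated to $b$ bits in time polynomial in $m$, $b$ and the length of the input.*

Thus a matrix with $O(\log^{n_r}(V/\epsilon))$ rows determines all the probabilities (3) with $|k|\le\eta V$ to relative error $\epsilon$. The reason is that two firings affect each other's rates only by a relative amount $O(1/V)$. Taking logarithms isolates groups of firings linked by such interactions, and a linked group of $n$ firings carries a factor $V^{1-n}$.

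### 3.2 Confining the conditioned process

Proposition 3 requires macroscopic counts at the start of every step, but we assume this only at the observation times. A process conditioned on an unlikely observation might conceivably drive a species close to extinction and then restore it. Bounding the unconditional probability of such an excursion is not enough, because the likelihood may be just as small. The next result gives a relative bound.

**Proposition 4.** *Suppose Assumption 1 holds. There are $C,c>0$ and $K'\ge K$ such that the following holds for each $\eta>0$, each sufficiently large integer $J$, and then all sufficiently large $V$. Let $\theta\in\Theta$, and let $x,y$ be $K$-macroscopic with $y-x\in U^T\mathbb Z_+^{n_r}$. Then $M(\theta)\ge e^{-CV}$. Given $X(0)=x$ and $X(1)=y$, with probability at least $1-e^{-cV}$,*

1. *every state visited is $K'$-macroscopic, and*
2. *each interval $((j-1)/J,j/J]$ contains at most $\eta V$ firings.*

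The proof postpones a random fraction $\kappa$ of the firings to the end of the interval. This preserves both endpoints and costs a factor $e^{O(\kappa V)}$. If the path comes close to extinction, postponement lifts it away from the boundary and gains a factor $e^{c\kappa V\log(1/\kappa)}$.

### 3.3 Summing over the intermediate counts

Propositions 3 and 4 reduce $M(\theta)$ to a sum over $Jn_r$ firing counts. Its dimension is fixed, but the number of terms is a power of $V$, and the summand need not be log-concave. We enumerate the counts that are small and replace the others by continuous variables. The resulting integrals are handled by the following proposition.

**Proposition 5.** *Fix dimensions $d,D\ge0$. The following tasks take time polynomial in $b$ and the length of the input. All input functions are semialgebraic and bounded by $2^b$.*

*(a) Given $g$ on $[0,1]^{d+D}$, compute semialgebraic functions $h_l$ on $[0,1]^d$, with bounds of polynomial bit length, such that for almost every $v$,*

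$$
\Big|\int_{[0,1]^D}g(v,z)\,dz-\sum_lh_l(v)\Big|\le2^{-b}.
$$

*For $d=0$, this evaluates the integral.*

*(b) Given a list of functions $g_l$ on $[0,1]^d$, compute rational polynomials $\hat\omega_\nu$ and $\hat g_{\nu l}$ for which there are measurable maps $\psi_\nu:[0,1]^d\to[0,1]^d$ and weights $\omega_\nu\ge0$ satisfying*

$$
\sup|g_l\circ\psi_\nu-\hat g_{\nu l}|\le2^{-b},\qquad\sum_\nu\int|\omega_\nu-\hat\omega_\nu|\le2^{-b}.
$$

*In addition, the sum of the images of the measures $\omega_\nu(v)\,dv$ under $\psi_\nu$ is at most Lebesgue measure and has mass at least $1-2^{-b}$.*

Part (a) yields a short description of the transition probability as a function of $\theta$.

**Proposition 6.** *Suppose Assumption 1 holds. Let $x,y$ be $K$-macroscopic with $M(\theta)>0$, and put $b:=\lceil\log_2(2V/\epsilon)\rceil$. In time polynomial in $b$, one can compute semialgebraic functions $F$ and $h_l$ on $\Theta$, bounded by $2^{\mathrm{poly}(b)}$, such that*

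$$
e^{F(\theta)}\le2^{\mathrm{poly}(b)}M(\theta)\quad\text{for all }\theta,
$$

$$
\Big|e^{F(\theta)}\sum_lh_l(\theta)-M(\theta)\Big|\le\epsilon M(\theta)\quad\text{for almost all }\theta.
$$

*If a rational $\theta$ is included in the input, both inequalities can be ensured at that $\theta$, in time also polynomial in its length.*

Theorem 1 follows by evaluating these functions. For Theorem 2, we use Proposition 5(b) to turn the functions for all observations into polynomials in common coordinates. They can then be added and multiplied without exponential growth in $n_d$.

### 3.4 Unbiased estimators with bounded relative error

Theorem 1 also supplies a monotone sequence for (2).

**Corollary 7.** *Under Assumption 1, for data as in Theorem 2 and rational $\theta\in\Theta$, there is an estimator of the form (2) with*

$$
\mathbb E[\tilde L]=L(\theta),\qquad|\tilde L-L(\theta)|\le\epsilon L(\theta)\quad\text{always}.
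$$

*The logarithms of the three terms $L_0,L_N,L_{N+1}$ are rational. They are computed in expected time polynomial in the length of the input and $\log(1/\epsilon)$.*

### 3.5 Small counts

The lower bound on the observed counts cannot simply be dropped, unless $\mathrm P=\mathrm{PSPACE}$.

**Proposition 8.** *There is a mass-action network that conserves the number of molecules and has at most two reactants per reaction, for which the following problem is PSPACE-hard: given $V,x,y$ in binary with $|x|=|y|=V$, decide whether $M(1;\mathbf 1)_{x,y}>0$.*

This network satisfies Assumption 1, and any approximation with relative error below one decides positivity. The proposition adapts a known result. Draghici et al. (2024) proved PSPACE-hardness of reachability in a fixed vector addition system with states. We include a short proof for a conservative network, using the method of Czerwiński et al. (2021) for simulating zero tests.

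## 4 Related work

The closest exact methods are the truncation-based samplers of Georgoulas et al. (2017), Sherlock and Golightly (2020) and Biron-Lattes et al. (2021). Ho et al. (2018) compute transition probabilities of compartmental models through their firing counts, which are also our coordinates. These methods allow small counts, but their cost grows as a power of $V$. Explicit solutions exist for special classes, such as monomolecular networks (Jahnke and Huisinga, 2007). For forward simulation, Berenbrink et al. (2020) and Petrack and Doty (2025) use less than constant time per firing. Their bounds are still powers of $V$, and they do not evaluate likelihoods.

Among approximations, the linear noise approximation (Fearnhead et al., 2014) has a cost independent of $V$ and describes typical fluctuations. Large deviation theory (Agazzi et al., 2018) determines log-probabilities up to $o(V)$. WKB expansions (Assaf and Meerson, 2017) add prefactors around an optimal path. These are asymptotic descriptions rather than algorithms with prescribed error. We know of no earlier polylogarithmic bound for the likelihood, to relative accuracy, on a general class of nonlinear networks.

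Two of our tools have origins elsewhere. Approximating the logarithm of a partition function by a low-degree polynomial, after excluding complex zeros, is the method of Barvinok (2016). Lemma 9 follows his style of induction. Here it leads to extrapolation in the numbers of firings, whose cost is polynomial in their logarithms. Proposition 5 is an algorithmic relative of the parametrizations of Yomdin (1987) and Gromov (1987), for which Binyamini and Novikov (2019) proved polynomial bounds. Lairez et al. (2019) compute volumes of semialgebraic sets to high precision by a different method. We prove the version we need because the degrees and coefficients grow with our input.

## 5 Examples

We check Assumption 1 for the four benchmark networks of Biron-Lattes et al. (2021), scaled as in (1). We report no numerical experiments.

### 5.1 Schlögl model

The birth rate is $\theta_1x(x-1)/(2V)+\theta_3V$. The death rate is $\theta_2x(x-1)(x-2)/(6V^2)+\theta_4x$. Take $w=1$. The cubic term makes the sum in Assumption 1 negative once $x/V$ exceeds a constant. Below that level the sum is $O(V)$. The theorems therefore apply, including at bistable parameter values.

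### 5.2 Lotka–Volterra model

In the three-reaction version, predation turns a prey into a predator, and the other reactions have one reactant. Hence $w=(1,1)$ works.

In the four-reaction version, predator births and prey deaths are separate reactions. Their rates are $\theta_2$ and $\theta_3$ times the same quadratic function. Give the prey weight $1$, and give the predators a weight $w_1>0$ with $K(e^{w_1}-1)\le(1-e^{-1})/K$. The quadratic terms then have a non-positive sum.

### 5.3 SSIR model

Here $w=(1,1,1)$ works. The observed changes in the three compartments also determine the firing counts:

$$
k=(\Delta I+\Delta R,\ \Delta R,\ \Delta S+\Delta I+\Delta R).
$$

If the gap is at most the constant $\eta$ of Proposition 3 and $|k|\le\eta V$, no summation is needed. Equations (3)–(5) give the transition probability from one matrix exponential with $O(\log^3(V/\epsilon))$ rows.

## 6 Conclusions

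For a fixed network satisfying Assumption 1, macroscopic observations, and a compact range of parameters and gaps, exact Bayesian inference with a regular prior takes time polynomial in the length of the data. A large population is therefore not in itself a source of intractability.

The number $J$ of steps depends on $K$, and cylindrical decomposition makes the degree of our bounds grow very quickly with $J$. We do not know whether the degree can be made independent of $K$. It also remains to treat partial observations, and to identify the networks that stay tractable at small counts. On the practical side, Proposition 3 uses only a small matrix exponential and finite differences, and it could be combined with a Monte Carlo sum over the intermediate counts.

## A Proofs

The positive constants $C,c$ depend only on the network, $K$ and the prior, and may change between occurrences. We write $\|\cdot\|$ for the supremum norm.

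We use the following form of the path density. Given $k\in\mathbb Z_+^{n_r}$, label $N=|k|$ firings by $1,\dots,N$, and give them types $r_1,\dots,r_N$, of which $k_r$ equal $r$. For times $s\in[0,\delta]^N$, put

$$
X_s(\tau):=x+\sum_{s_i\le\tau}U_{r_i},\qquad 
W(s):=\exp\Big(-\int_0^\delta f_\theta(X_s(\tau))\,d\tau\Big)\prod_if_\theta^{r_i}(X_s(s_i-)),
$$

with $W(s):=0$ if $X_s$ leaves $\mathbb Z_+^{n_s}$. Each history has $k!$ labellings. Hence, for any event $\mathcal E$ determined by the history,

$$
\mathbb P_x(R(\delta)=k,\ \mathcal E)=\frac1{k!}\int_{\mathcal E}W(s)\,ds. \tag{6}
$$

**Lemma 9.** *Let $s_1,\dots,s_N$ be independent and uniform on $[0,1]$. Let $\Phi=\sum_{S\subseteq\{1,\dots,N\}}\phi_S$, where $\phi_S$ is a bounded measurable complex function of $(s_i)_{i\in S}$. Suppose that*

$$
\sum_{S\ni i}2^{|S|}\|\phi_S\|\le1\quad\text{for every }i. \tag{7}
$$

*Then $\mathbb Ee^\Phi\ne0$. Moreover, $|\mathbb E[\psi e^\Phi]|\le2^{|S|}\|\psi\|\,|\mathbb Ee^\Phi|$ for every bounded measurable function $\psi$ of $(s_i)_{i\in S}$.*

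**Proof.** We use induction on $N$. The case $N=0$ is trivial. Fix $i$, let $\Phi_\tau$ be $\Phi$ with $s_i$ set to $\tau$, and put $z(\tau):=\mathbb Ee^{\Phi_\tau}$. Every convex combination of $\Phi_0$ and $\Phi_\tau$ satisfies (7) in the other $N-1$ variables. By induction, the expectation of its exponential is non-zero, and its logarithmic derivative along the segment has modulus at most

$$
\sum_{S\ni i}2^{|S|-1}\cdot2\|\phi_S\|\le1.
$$

Thus $z(\tau)=z(0)e^{\beta(\tau)}$ with $|\beta|\le1$. Since $\cos1>1/2$,

$$
|\mathbb Ee^\Phi|=|\mathbb Ez(s_i)|\ge\tfrac12\mathbb E|z(s_i)|>0.
$$

The second claim is trivial for empty $S$. Otherwise choose $i\in S$ and condition on $s_i$. By induction,

$$
|\mathbb E[\psi e^\Phi]|\le2^{|S|-1}\|\psi\|\,\mathbb E|z(s_i)|\le2^{|S|}\|\psi\|\,|\mathbb Ee^\Phi|.\qquad\square
$$

**Proof of Proposition 3.** Choose $c_0<1/(3K)$ such that all $\alpha_r$ and $\log\alpha_r$ are holomorphic and bounded for $u$ within $3c_0$ of $[1/K,K]^{n_s}$ and $|\zeta|<3c_0$. Put $Y(\tau):=\sum_{s_i<\tau}U_{r_i}$, with independent uniform $s_i\in[0,1]$. By (6), $Z_k=\mathbb Ee^\Phi$ at $u=x/V$ and $\zeta=1/V$, where

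$$
\Phi=\sum_{i=1}^N\log\frac{\alpha_{r_i}(u+\zeta Y(s_i),\zeta)}{\alpha_{r_i}(u,\zeta)}
-\delta\sum_r\theta_r\int_0^1\frac{\alpha_r(u+\zeta Y(\tau),\zeta)-\alpha_r(u,\zeta)}{\zeta}\,d\tau .
$$

We now treat $\zeta$ as a free complex variable, and let $(u,\theta)$ range over the complex $c_0$-neighbourhood of $[1/K,K]^{n_s+n_r}$.

*Absence of zeros.* Expand $\Phi$ in Taylor series in $\zeta Y$, and expand the powers of $Y$ as sums over labels. The first sum produces terms indexed by $(i,i_1,\dots,i_p)$, with $p\ge1$. By Cauchy's estimates, each has modulus at most $(C|\zeta|)^p$. The second produces terms indexed by $(i_1,\dots,i_p)$, each of modulus at most $\delta C^p|\zeta|^{p-1}$. A term depends only on the times of its labels. The left side of (7) is therefore at most

$$
\sum_{p\ge1}2^{p+1}(p+1)(C|\zeta|N)^p+\delta\sum_{p\ge1}2^ppC^p(|\zeta|N)^{p-1}.
$$

This is at most $1$ if $\delta\le c_1$ and $|\zeta|\le c_1/N$, for a small constant $c_1\le c_0$. Lemma 9 then applies to $\lambda\Phi$ for all $\lambda\in[0,1]$. Hence

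$$
\log Z_k:=\int_0^1\frac{\mathbb E[\Phi e^{\lambda\Phi}]}{\mathbb Ee^{\lambda\Phi}}\,d\lambda
$$

is a holomorphic logarithm of $Z_k$. It is real at real arguments, and $|\log Z_k|\le\sum_S2^{|S|}\|\phi_S\|\le N$. Writing $\log Z_k=\sum_{l\ge0}P_l(k)\zeta^l$, we obtain

$$
|P_l(k)|\le|k|\,(|k|/c_1)^l. \tag{8}
$$

*The coefficients are polynomials in $k$.* At $\zeta=0$, the function $\Phi$ reduces to a sum $\Phi^0$ of one term per label, depending only on that label's type and time. Thus $P_0$ is linear in $k$. Also, $Z_k(\zeta)/Z_k(0)$ is the integral of $e^{\Phi-\Phi^0}$ against a product of complex measures of mass one, each determined by the type of its label.

The coefficient of $\zeta^l$ in $e^{\Phi-\Phi^0}$ is a finite combination of sums over tuples of at most $2l$ labels. The integral of a summand depends only on the types of its labels and on which labels coincide. The number of tuples with a given pattern is a product of falling factorials of the $k_r$. So each Taylor coefficient of $Z_k(\zeta)/Z_k(0)$ is a polynomial in $k$, and the same follows for its logarithm. By (8), $P_l$ has degree at most $l+1$.

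*Bounding the differences.* We have $d_0=0$. Let $1\le n=|j|\le c_1V/2$ and $\zeta=1/V$. A difference of order $n$ annihilates $P_l$ for $l<n-1$. With $C_1:=2e/c_1$, (8) gives

$$
|d_j|\le2^n\sum_{l\ge n-1}n\Big(\frac n{c_1V}\Big)^l\le2c_1V\Big(\frac{2n}{c_1V}\Big)^n\le V\,n!\,\Big(\frac{C_1}V\Big)^n. \tag{9}
$$

Take $\eta:=1/(2(n_r+1)C_1)$. For integer $k$, Newton's identity gives $\log Z_k=\sum_{j\le k}\binom kjd_j$, and $\sum_{|j|=n}\binom kj\le|k|^n/n!$. The terms of order $n$ therefore total at most $V2^{-n}$, which proves (5). For complex $k$ and $n\le m$,

$$
\sum_{|j|=n}\Big|\binom kj\Big|\le\frac{(|k|+n_rm)^n}{n!}.
$$

Together with (9), this gives $|E_m|\le V$.

*Computation.* Expanding $e^A$ over the times of its off-diagonal steps gives $j!\,(e^A)_{0,j}=\mathbb Ee^\Phi$, also at non-integer $x$. The matrix $A$ has $O(m^{n_r})$ rows and norm $O(m)$, so its Taylor series evaluates $e^A$ in polynomial time. At real arguments $Z_j\ge e^{-m}$, and the coefficients of $\log Z_j$ in $E_m$ have $O(m\log V)$ digits before the binary point. Polynomially many bits of precision thus suffice. $\square$

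**Proof of Proposition 4.** *The lower bound.* The polyhedron $\{k\ge0:U^Tk=y-x\}$ has vertices of size $O(V)$. Its recession cone is generated by fixed integer vectors. Write an integer point of the polyhedron as a convex combination of vertices plus a non-negative combination of these generators, and subtract the integer parts of the latter coefficients. This gives an integer point $k$ with $N=|k|\le CV$.

Give these firings independent uniform times. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1/2$ the path stays within $O(\sqrt V)$ of the segment from $x$ to $y$. On that event all rates lie in $[cV,CV]$. Hence (6) gives

$$
M(\theta)\ge\frac{(cV)^Ne^{-CV}}{2\,k!}\ge e^{-C'V}.
$$

*Large states and bursts of firings.* Let $C$ be the constant of Assumption 1. Since $e^{\lambda a}-1\le\lambda(e^a-1)$ for $\lambda\in[0,1]$, the process $\exp\{e^{-C\tau}(V+w\cdot X(\tau))\}$, stopped on leaving any finite set, is a supermartingale. Thus, for all $V$ and $n$,

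$$
\mathbb P_x\Big(\sup_{\tau\le1}|X(\tau)|\ge n\Big)\le e^{CV-cn}. \tag{10}
$$

Call an event *negligible* if its probability is at most $e^{-V}M(\theta)$. By (10) and the lower bound, exceeding $|X|=K_1V$ is negligible for a large constant $K_1$. Until that happens, the total rate is at most $CV$. The probability of staying below that level and having more than $\beta V$ firings in a given interval of length $\delta$ is then at most $(eC\delta/\beta)^{\beta V}$, by the Poisson tail bound. This proves assertion 2 for large $J$.

Put $\bar u:=\max(1,\max_{r,i}|U_{ri}|)$. The same tail bound gives constants $K_2$ and $\tau_0$, independent of $\eta$ and $J$, such that outside a bounded number of negligible events

$$
\sup|X|\le K_1V,\qquad|R(1)|\le K_2V,\qquad|R(1)-R(1-\tau_0)|\le\frac V{4K\bar u}. \tag{11}
$$

Call $[1-\tau_0,1]$ the *final window*. If (11) holds and $X(1)=y$, every count is at least $3V/(4K)$ throughout this window.

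*Avoiding the boundary.* Let $\kappa>0$ be small. In the rest of the proof, $C$ and $c$ do not depend on $\kappa$. Let $\mathcal B$ be the event that $X(1)=y$, (11) holds, and some count falls below $\kappa V$. Fix a count vector $k$, and times $s\in\mathcal B$ with $W(s)>0$.

Include each label in a set $S$ independently with probability $\kappa$. Call the pair $(s,S)$ *typical* if $|S|\le2\kappa K_2V$ and

$$
\sup_\tau\Big\|\sum_{i\in S,\ s_i\le\tau}U_{r_i}-\kappa\,(X_s(\tau)-x)\Big\|\le\frac{\kappa V}{4K}.
$$

The relevant variances are $O(V)$. By the inequalities of Chebyshev and Kolmogorov, the pair is typical with probability at least $1/2$ for large $V$, uniformly in $s$.

Take a typical pair. Let $s'$ agree with $s$ outside $S$, and give the labels in $S$ arbitrary times in the final window, ignoring the null set of ties. Write $X,X'$ for the two paths. Then $\|X'-X\|\le C\kappa V$ at all times. Before the final window, for every species $p$,

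$$
X'_p\ge(1-\kappa)X_p+\frac{3\kappa V}{4K}.
$$

Consequently, at all times,

$$
X_p\le\frac V{2K}\quad\Longrightarrow\quad X_p'\ge X_p+\frac{\kappa V}{4K}. \tag{12}
$$

In particular, $X'$ stays non-negative if $\kappa$ is small.

We now compare $W(s')$ with $W(s)$.

- The exponential factor changes by a factor of at least $e^{-C\kappa V}$.
- For a label in $S$, the old rate is at most $CV$ and the new rate is at least $cV$. These labels together contribute at least $e^{-C\kappa V}$.
- For a label outside $S$, each factor $X_p-l$ of its rate increases if $X_p\le V/(2K)$. Otherwise it is multiplied by at least $e^{-C\kappa}$, as is the factor $g_r$. These labels also contribute at least $e^{-C\kappa V}$.

There is a further gain. Let $p$ be a species that falls below $\kappa V$. For each integer $h$ with $\kappa V\le h\bar u$ and $(h+1)\bar u\le V/(2K)$, consider the first firing that takes $X_p$ to $h\bar u$ or below. It starts from a value in $(h\bar u,(h+1)\bar u]$, so these firings are distinct. Each has species $p$ as a reactant. If its label is not in $S$, then by (12) the factor $X_p$ in its rate is multiplied by at least

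$$
1+\frac{\kappa V}{4K(h+1)\bar u}.
$$

These numbers lie in $[1,2]$, so omitting those with labels in $S$ loses at most $2^{|S|}$. Summing their logarithms over $h$ gives

$$
W(s')\ge\exp\{\kappa V(c\log(1/\kappa)-C)\}\,W(s).
$$

For fixed $S$, average this inequality over the new times and integrate over $s$. Averaging over the final window costs at most $\tau_0^{-|S|}\le e^{C\kappa V}$. For a small enough constant $\kappa$, we get

$$
\int_{\mathcal B}\mathbf 1\{(s,S)\text{ typical}\}\,W(s)\,ds\le e^{-\kappa V}\int_{[0,1]^N}W(s)\,ds .
$$

Now average over $S$, divide by $k!$, and sum over $k$ with $U^Tk=y-x$. By (6), $\mathbb P_x(\mathcal B)\le2e^{-\kappa V}M(\theta)$. Assertion 1 follows with any integer $K'\ge\max(K,K_1,1/\kappa)$. $\square$

**Lemma 10.** *Fix $D\ge1$. Let $g_l$ be a list of semialgebraic functions on $[0,1]^{D-1}\times[0,1]$, bounded by $2^b$. Let $\ell_j$ be the Lagrange polynomials of $2b$ equally spaced nodes $\tau_j\in[0,1]$. In polynomial time one can compute semialgebraic functions $\sigma_\iota,\beta_\iota\ge0$ on $[0,1]^{D-1}$, with $\sigma_\iota+\beta_\iota\le1$, such that the following hold.*

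1. *For almost every $v$, the intervals $(\sigma_\iota,\sigma_\iota+\beta_\iota)$ are disjoint and have total length at least $1-2^{-b}$.*
2. *With $\gamma_{\iota lj}(v):=g_l(v,\sigma_\iota+\tau_j\beta_\iota)$, for every $v$ and every $\tau\in[0,1]$,*

$$
\Big|g_l(v,\sigma_\iota+\tau\beta_\iota)-\sum_j\gamma_{\iota lj}(v)\,\ell_j(\tau)\Big|\le2^{-b}.
$$

**Proof.** Put $q:=2b$. The graph of $g=g_l$ has empty interior, so it lies in the zero set of the product of the non-zero polynomials in its formula. Let $P(v,y,z)$ be the square-free part of that product, where $z$ stands for the value $g(v,y)$. The resultant of $P$ and $P_z$ with respect to $z$ is a non-zero polynomial. Define $N_0:=z$ and

$$
N_{n+1}:=P_z\,(P_z\,\partial_yN_n-P_y\,\partial_zN_n)-2nN_n\,(P_zP_{zy}-P_yP_{zz}).
$$

The polynomial $N_{q+1}$ has polynomial size. By implicit differentiation, $\partial_y^ng=N_n/P_z^{2n}$ on any open set where $g$ is continuous and $P_z\ne0$ along its graph.

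Compute one cylindrical decomposition in $(v,y,z)$ that is adapted to the cube and, for all $l$, to the formula of $g_l$, the resultant and $N_{q+1}$. Over each open cell of the induced decomposition of the cube, the graph of $g_l$ is a single continuous section and the resultant does not vanish. Thus $g_l$ is analytic there, and $\partial_y^{q+1}g_l$ has constant sign.

Such a cell has the form $\{v\in\mathcal C,\ \xi(v)<y<\xi'(v)\}$. For fixed $v\in\mathcal C$, put $\varphi(s):=g_l(v,\xi+s(\xi'-\xi))$. The derivative $\varphi^{(q)}$ is monotone. It therefore lies between the $q$-th difference quotients taken to the left and to the right of $s$, which gives

$$
|\varphi^{(q)}(s)|\le2^b\Big(\frac{2q}{\min(s,1-s)}\Big)^q.
$$

Partition $[2^{-b-1},1-2^{-b-1}]$ into $O(b)$ rational intervals $I$, each of length at most $1/16$ of its distance to $\{0,1\}$. Interpolation at $q$ nodes in $I$ has error at most $2^b(q/8)^q/q!\le2^{-b}$.

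Let $\iota$ range over pairs of an open cell and an interval $I$. On $\mathcal C$, set $\sigma_\iota:=\xi+(\xi'-\xi)\min I$ and $\beta_\iota:=(\xi'-\xi)|I|$. Off $\mathcal C$, set both to zero, which makes the interpolation exact. Almost every $v$ lies in an open base cell, and the open cells above it cover $[0,1]$ except for finitely many points. Both assertions follow. $\square$

**Proof of Proposition 5.** (a) Apply Lemma 10 to the last variable, with a larger value of $b$. Almost everywhere, and to the required accuracy, the integral over that variable equals

$$
\sum_{\iota,j}\Big(\int_0^1\ell_j\Big)\beta_\iota\gamma_{\iota j}.
$$

There are polynomially many terms. Each is semialgebraic, of polynomial size, and has a bound of polynomial bit length. Treat each term separately in the same way, with enough extra precision to allow for the number of terms. The recursion has fixed depth $D$, so its cost is polynomial. If $d=0$, the final terms are algebraic numbers, which we approximate separately.

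(b) We use induction on $d$. For $d=0$, approximate each $g_l$ by a rational number. For $d\ge1$, apply Lemma 10 with $b+1$ in place of $b$. Then apply the induction hypothesis, with precision $b'$, to the list of all $\beta_\iota$ and $\gamma_{\iota lj}$. For each pair $(\nu,\iota)$ define

$$
\psi_{\nu\iota}(v,\tau):=\big(\psi_\nu(v),\ (\sigma_\iota+\tau\beta_\iota)(\psi_\nu(v))\big),\qquad 
\omega_{\nu\iota}:=\omega_\nu\cdot(\beta_\iota\circ\psi_\nu),
$$

$$
\hat\omega_{\nu\iota}:=\hat\omega_\nu\,\hat\beta_{\nu\iota},\qquad 
\hat g_{\nu\iota l}(v,\tau):=\sum_j\hat\gamma_{\nu\iota lj}(v)\,\ell_j(\tau).
$$

By assertion 1 of the lemma, the total image measure is at most Lebesgue measure and has mass at least $1-2^{-b-1}-2^{-b'}$. By assertion 2, the uniform error is at most $2^{-b-1}+2^{-b'}\sum_j\|\ell_j\|$, where $\sum_j\|\ell_j\|\le2^{O(b)}$. The total error in the weights is at most $3\cdot2^{-b'}$ times the number of indices $\iota$. A polynomially large $b'$ therefore suffices. $\square$

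**Proof of Proposition 6.** *Small systems.* Suppose first that $V\le C_0b^3$, for a large constant $C_0$ fixed below. We have $M(\theta)\ge e^{-CV}$. This follows from Proposition 4 for large $V$, and by fixing one admissible sequence of firings in each of the finitely many other cases.

Let $Q_n(\theta)$ be the rate matrix restricted to the states of norm less than $n$. Then $(e^{Q_n})_{x,y}$ is the probability of ending at $y$ without leaving these states. By (10), it has relative error at most $\epsilon/2$ for some $n=O(V+b)$. The matrix has size and norm polynomial in $b$, and is linear in $\theta$. Its Taylor series therefore gives a polynomial $h_1(\theta)$ of polynomial size with the required accuracy. Take $F=0$.

From now on $V>C_0b^3$. Since $2^{-b}\le\epsilon/V$, it suffices to achieve relative error $O(2^{-b})$.

*A sum of fixed dimension.* Take $K'$ from Proposition 4, and let $\eta_0$ be the constant of Proposition 3 with $4K'$ in place of $K$. Fix a rational $\eta\in(0,\eta_0/(8n_r)]$, and then $J\ge1/\eta_0$ as in Proposition 4. Put $\delta:=1/J$, $D:=Jn_r$ and $m:=2b$.

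For $k=(k^1,\dots,k^J)\in\mathbb R^D$, let $x^j:=x+U^T(k^1+\dots+k^j)$. Define

$$
\mathcal L:=\{k\in\mathbb Z_+^D:x^J=y\},
$$

$$
\mathcal R_\lambda:=\Big\{k:\ 0\le k^j_r\le\lambda\eta V,\ \ \frac V{\lambda K'}\le x_i^j\le\lambda K'V\ \text{ for all }j,r,i\Big\}.
$$

Let $\Psi:=\Psi_0-\sum_{j,r}\log\Gamma(k_r^j+1)$, where

$$
\Psi_0(k,\theta):=\sum_{j=1}^J\Big[-\delta f_\theta(x^{j-1})+\sum_rk_r^j\log\big(\delta f^r_\theta(x^{j-1})\big)+E_m(x^{j-1},k^j)\Big].
$$

For $k\in\mathcal L\cap\mathcal R_4$, the Markov property and (5) show that $\Psi$ is within $J2^{-b}$ of the log-probability that the $J$ steps have firing counts $k^1,\dots,k^J$. In particular,

$$
e^{\Psi(k,\theta)}\le2M(\theta)\qquad(k\in\mathcal L\cap\mathcal R_4). \tag{13}
$$

By Proposition 3 and its proof, $\Psi_0-(\log V)\sum_{j,r}k_r^j$ is holomorphic and $O(V)$ for $k$ within $cV$ of $\mathcal R_4$ and $\theta$ within $c$ of $\Theta$. On a smaller neighbourhood of the same kind, the first and second derivatives of $\Psi_0$ in $k$ are therefore $O(\log V)$ and $O(1/V)$.

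Let $q:=C_2b$ for a large integer $C_2$, and put $\Lambda:=4q^2$. We choose $C_0$ after $C_2$, so that $\Lambda/V$ is as small as needed and the constants below do not depend on $C_2$. Let $\chi(s)$ equal $0$ for $s\le0$, equal $1$ for $s\ge1$, and in between equal

$$
\sum_{i=q+1}^{2q+1}\binom{2q+1}is^i(1-s)^{2q+1-i}.
$$

Then $\chi$ is $C^q$, takes values in $[0,1]$, and satisfies $\|\chi^{(l)}\|\le(4q+2)^l$ for $l\le q$. Let $\rho(k)$ be a product of a bounded number of factors, each of them $\chi$ applied to an affine function of $k/V$ with bounded slope. Choose these so that $\rho=1$ on $\mathcal R_1$ and $\rho=0$ on $[0,\infty)^D\setminus\mathcal R_2$. Proposition 4 gives

$$
\sum_{k\in\mathcal L}\rho(k)e^{\Psi(k,\theta)}=(1+O(2^{-b}))M(\theta). \tag{14}
$$

*From the sum to integrals.* For each of the $D$ coordinates $k_i$, insert the identity

$$
1=\big[1-\chi(k_i/\Lambda-1)\big]+\chi(k_i/\Lambda-1)
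$$

into (14), and expand. Coordinates that receive the first factor are less than $2\Lambda$, and we enumerate their values. The others are at least $\Lambda$. This splits (14) into at most $(2\Lambda+1)^D\le V^D$ pieces.

In one piece, the integer solutions of $x^J=y$ with the enumerated values, if there are any, form a set $k^\circ+H\mathbb Z^d$. The integer matrix $H$ has independent columns and belongs to a fixed finite list. The Smith normal form gives a vector $k^\circ$ of size $O(V)$. The piece equals $\sum_{z\in\mathbb Z^d}G(z)$, where $G(z)$ is $e^\Psi$ times the cutoff factors, evaluated at $k=k^\circ+Hz$. If $d=0$, we keep this single term. Otherwise $G$ is a $C^q$ function on $\mathbb R^d$, supported in a ball of radius $O(V)$.

Fix a point of the support and a column $h$ of $H$, and put $\varphi(\xi):=\Psi(k+\xi h,\theta)$. Only coordinates that are at least $\Lambda$ vary with $\xi$. For $\operatorname{Re}s>0$,

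$$
|(\log\Gamma)''(s+1)|\le\sum_{n\ge1}|s+n|^{-2}\le\frac1{\operatorname{Re}s}.
$$

Hence $|\varphi''|\le C/\Lambda$ on the disc $|\xi|\le\sqrt\Lambda$.

For real $\xi$ in this disc, $k+\xi h$ is within $O(1)$ of a point of $\mathcal L\cap\mathcal R_3$ with the same enumerated coordinates. The gradient of $\Psi$ between the two points is $O(\log V)$. Thus (13) gives

$$
e^{\varphi(\xi)}\le V^CM(\theta). \tag{15}
$$

Since $\varphi'$ is real on the real axis, the bound on $\varphi''$ gives $\operatorname{Re}\varphi(\xi)\le\varphi(\operatorname{Re}\xi)+C$. So $|e^\varphi|\le V^CM(\theta)$ on the whole disc. By Cauchy's estimate,

$$
|(e^\varphi)^{(l)}(0)|\le(q/\sqrt\Lambda)^l\,V^CM(\theta)=2^{-l}V^CM(\theta)\qquad(l\le q).
$$

The $l$-th derivative of each cutoff factor is at most $(Cq/\Lambda)^l$. Leibniz's rule now gives, for each coordinate of $z$ and for large $C_2$,

$$
\|\partial^qG\|\le(1/2+Cq/\Lambda)^q\,V^CM(\theta)\le V^CM(\theta).
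$$

By Poisson summation and $q$ integrations by parts,

$$
\Big|\sum_{z\in\mathbb Z^d}G(z)-\int G\Big|\le V^CM(\theta)\sum_{n\in\mathbb Z^d\setminus\{0\}}(2\pi\|n\|)^{-q}\le2^{-q}V^CM(\theta).
$$

For large $C_2$, the total error over all pieces is at most $2^{-b}M(\theta)$.

*Semialgebraic integrands.* We replace $\Psi$ by a piecewise polynomial function, with error at most $2^{-b}$. Suppose a function is holomorphic and bounded by $2^{O(b)}$ on a neighbourhood of a cube, whose radius is a large constant multiple of the side. Then it is within $2^{-b}$ of its interpolant of degree $O(b)$ on an equally spaced grid. To see this, compare it with its Taylor polynomial, and use that interpolation of degree $n$ amplifies errors by at most $2^{O(n)}$ in fixed dimension.

Apply this to $\Psi_0$ on a bounded number of cubes in $(k/V,\theta)$, using Proposition 3 for the values. Apply it to $\log\Gamma(s+1)$ on $O(\log V)$ intervals $[a,(1+c)a]$ with $a\ge\Lambda$, using Stirling's series for the values. Factorials of the enumerated coordinates are computed directly. After rescaling $z$ and adding dummy variables, we obtain

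$$
\sum_\nu\int_{[0,1]^D}\rho_\nu(z)\,e^{P_\nu(\theta,z)}\,dz=(1+O(2^{-b}))M(\theta). \tag{16}
$$

There are polynomially many terms. The functions $\rho_\nu$ and $P_\nu$ are semialgebraic and of polynomial size, and $0\le\rho_\nu\le V^C$.

Let $F(\theta)$ be the supremum of $P_\nu(\theta,z)$ over all $\nu$ and $z$ with $\rho_\nu(z)>0$. Its definition is a disjunction over $\nu$ in a bounded number of variables, so it can be computed in polynomial time. By (15) and (16),

$$
V^{-C}\le e^{-F(\theta)}M(\theta)\le V^C.
$$

In particular $|F|\le CV$. It remains to evaluate $e^{-F}$ times the left side of (16), to absolute error $2^{-b}V^{-C}$. Replace $e^{P_\nu-F}$ by zero where $P_\nu-F<-C'b$, for a large constant $C'$. Elsewhere on $\{\rho_\nu>0\}$, replace it by a Taylor polynomial of degree $O(b)$ in $P_\nu-F$. The integrands are now semialgebraic, and Proposition 5(a) produces the functions $h_l$. If $\theta$ is part of the input, we substitute it before this last step and use Proposition 5(a) without parameters. $\square$

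**Proof of Theorem 1.** For $V$ above a constant, Proposition 4 shows that $M(\theta)>0$ exactly when $y-x\in U^T\mathbb Z_+^{n_r}$. Integer linear feasibility in fixed dimension is decidable in polynomial time (Lenstra, 1983). Positivity does not depend on $\theta$, so the finitely many remaining triples $(V,x,y)$ can be stored in a table.

If $M(\theta)>0$, apply Proposition 6 at $\theta$ with accuracy $\epsilon/4$. The sum $\sum_lh_l(\theta)$ is at least $2^{-\mathrm{poly}(b)}$. Approximating each of its terms and $F(\theta)$ to polynomially many bits therefore gives $F(\theta)+\log\sum_lh_l(\theta)$ to within $\epsilon/2$. This quantity is within $\epsilon/2$ of $\log M(\theta)$. $\square$

**Proof of Theorem 2.** (a) Identify $B$ affinely with $[0,1]^{n_r}$, and let $H$ denote $\pi L$ in these coordinates. We write $\mathrm{poly}$ for a polynomial in the length of the input and $\log(1/\epsilon)$.

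We first compare $\int H$ with $\|H\|$. Consider one observation. By Proposition 4, for large $V$, at least half of its probability comes from paths with $O(V)$ firings and total rate $O(V)$. Moving $\theta$ by at most $1/V$ in each coordinate changes the density of such a path by a bounded factor. So the transition probability changes by a bounded factor. For bounded $V$, the same follows from the lower bound $M\ge e^{-CV}$. Integrating over a small box that contains a maximizer of $H$ gives

$$
\int H\ge c^{\,n_d+1}(KV)^{-n_r}\|H\|\ge2^{-\mathrm{poly}}\|H\|. \tag{17}
$$

Apply Proposition 6 to observation $i$ with accuracy $\epsilon/(16n_d)$, obtaining functions $F_i$ and $h_{il}$. Approximate $\log\pi$ to within $\epsilon/16$ by a piecewise polynomial $F_0$, by interpolation as above. Put

$$
\tilde H:=\exp\Big(\sum_{i=0}^{n_d}F_i\Big)\prod_{i=1}^{n_d}\sum_lh_{il}.
$$

Then $|\tilde H-H|\le\epsilon H/4$ almost everywhere. Everywhere, the exponential factor is at most $2^{\mathrm{poly}}\|H\|$, and each $|h_{il}|$ is at most $2^{\mathrm{poly}}$.

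Apply Proposition 5(b), with precision $b'$, to the list of all $F_i$ and $h_{il}$. The missing mass, the error in the weights, and the error in the functions each change the integral by at most $2^{\mathrm{poly}-b'}\|H\|$, where $\mathrm{poly}$ does not depend on $b'$. Hence

$$
\Big|\int\tilde H-\sum_\nu\int p_\nu e^{q_\nu}\Big|\le2^{\mathrm{poly}-b'}\|H\|,
$$

where

$$
p_\nu:=\hat\omega_\nu\prod_i\sum_l\hat h_{\nu il},\qquad q_\nu:=\sum_i\hat F_{\nu i}.
$$

By (17), a polynomially large $b'$ makes this error at most $(\epsilon/16)\int H$. The polynomials $p_\nu$ and $q_\nu$ have a fixed number of variables and polynomial degree, so they have polynomial size.

Compute an integer $q^*$ that exceeds $\max_\nu\max q_\nu$ by at most $2$. Then $e^{q^*}\le2^{\mathrm{poly}}\|H\|$. By (17), it suffices to evaluate $\sum_\nu\int p_\nu e^{q_\nu-q^*}$ to polynomially many bits. We truncate and expand the exponential as in the proof of Proposition 6, and apply Proposition 5(a). Finally, we take the logarithm and add $q^*$ and the logarithm of the volume of $B$.

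(b) Bisect $\Theta$ repeatedly, cycling through the coordinates. At each stage, select the first half with its conditional posterior probability $p$. To do so exactly, compare $p$ with a uniform random variable, revealing one more bit of the latter in each round. In round $n$, use (a) to compute $p$ to within $2^{-n}$. The comparison is still undecided after round $n$ with probability $O(2^{-n})$, so its expected cost is polynomial. After $bn_r$ bisections, each dyadic box has been selected with exactly its posterior probability. $\square$

**Proof of Corollary 7.** We may assume that $\epsilon$ is a power of $1/2$. Put $\epsilon_n:=4^{-n}\epsilon/6$. Apply Theorem 1 to each observation to obtain a rational $\ell_n$ with $|\ell_n-\log L(\theta)|\le\epsilon_n$. Set $L_n:=\exp(\ell_n-2\epsilon_n)$. Then

$$
e^{-3\epsilon_n}L(\theta)\le L_n\le e^{-\epsilon_n}L(\theta).
$$

Since $3\epsilon_{n+1}\le\epsilon_n$, the sequence increases to $L(\theta)$, and (2) is unbiased. With $p(n)=2^{-n-1}$,

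$$
0\le\frac{L_{n+1}-L_n}{p(n)}\le3\epsilon_n2^{n+1}L(\theta)\le\epsilon L(\theta).
$$

Together with $(1-\epsilon/2)L(\theta)\le L_0\le L(\theta)$, this gives the error bound. The cost is polynomial in $N$, which has a geometric distribution. $\square$

**Proof of Proposition 8.** Encode the tape of a polynomial-space Turing machine in counters (Minsky, 1967). This gives a fixed deterministic counter machine that decides a PSPACE-complete language. On an input of length $n$, encoded in one counter, it keeps all counters below $B=2^{\mathrm{poly}(n)}$ and halts within $T=2^{\mathrm{poly}(n)}$ steps. We may assume that it empties its counters before accepting.

Use one species for each control state, with a single control molecule present. Represent each counter by two species $A$ and $\bar A$ whose counts total $B$. Increments and decrements are the reactions $S+\bar A\to S'+A$ and $S+A\to S'+\bar A$. Add three more species, called fuel, tickets and waste.

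A branch that requires a counter to be zero is implemented in three stages.

1. Repeat any number of times: turn one $\bar A$ into $A$, and one unit of fuel into waste.
2. Repeat any number of times: turn one $A$ into $\bar A$, and one unit of fuel into waste.
3. Turn one ticket into waste.

With intermediate control states, every reaction has at most two reactants and conserves the number of molecules. One passage through these stages uses at most $2B$ units of fuel. It can use exactly $2B$ if and only if the counter is zero on entry, and the counter is then zero on exit. We also allow the accepting state to make such passages and return to itself.

Let $x$ encode the initial configuration, with $T$ tickets, $2BT$ units of fuel and no waste. Let $y$ be the accepting configuration with empty counters and with all fuel and tickets turned into waste. Put $V:=|x|$.

A path from $x$ to $y$ makes exactly $T$ passages, so each must use $2B$ units of fuel. All its zero tests are therefore correct, and the machine accepts. Conversely, an accepting run, followed by extra passages at the accepting state, gives a path from $x$ to $y$. Finally, $M(1;\mathbf 1)_{x,y}>0$ exactly when such a path exists, and $V,x,y$ have polynomially many digits. $\square$
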